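\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lgrthm}[thrm]{Algorithm}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{prblm}[thrm]{Problem}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\Gbb}{\mathbb{G}}
\newcommand{\Vbb}{\mathbb{V}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Suff}{\operatorname{Suff}}

\title{\LARGE \bf Bounded acceleration shortest paths with limited memory:
tight bounds for uniform acceleration limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bounded Acceleration Shortest Path (BASP) problem, the fastest paths
from a source need not form a tree. Ardizzoni, Consolini, Laurini and
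Locatelli recover the tree structure by remembering the last $K$ nodes of a
path, where $K$ depends on the instance. We determine, up to absolute constant
factors, how much travel time is lost with less memory. We consider
rest-to-rest motions on directed graphs, with one speed limit per arc, no lower
speed bounds, and the same acceleration bounds on all arcs. In the worst case,
the best tree loses a factor $\Theta(\log\log n)$ on graphs with $n$ nodes, and
a factor $\Theta(1+\log R)$ on graphs whose speed limits have ratio at most
$R$. With $b$ labels per node, both logarithmic terms are divided by $b$, until
the loss is constant. If only $k$ nodes are remembered instead of $K$, the
worst-case loss is $\Theta(1+\sqrt{K/k})$, and Dijkstra's algorithm with
suitable weights achieves this bound.
\end{abstract}

\section{Introduction}

This work studies what happens when the Bounded Acceleration Shortest Path
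(BASP) problem is solved with less memory than it requires. BASP was introduced
in~\cite{ACLL21}. It asks for a minimum-time path on a graph, for a vehicle that
must respect speed limits and cannot change its speed instantaneously.

A prefix of an optimal path may fail to be optimal. Consider a vehicle with
acceleration and deceleration at most $1$, which starts and ends at rest. Two
roads lead from $s$ to $x$: a slow one, with length $9$ and speed limit $1$,
and a fast one, with length $32$ and speed limit $8$. A third road, equal to
the fast one, leads from $x$ to $y$. Going to $x$ takes time $10$ by the slow
road and about $11.3$ by the fast one. Going to $y$ takes about $19.9$ by the
slow road and $16$ by the fast one. Hence, every tree rooted at $s$ is
suboptimal for some destination.

The remedy found in~\cite{ACLL21} is an extended graph, whose nodes record the
last $k$ nodes of a path. If $k$ is at least a constant $K$, determined by the
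instance, a shortest path tree of the extended graph gives optimal paths to all
destinations. The size of this graph is exponential in $k$, so it is natural to
ask how good a tree can be when $k<K$, and in particular when $k=1$. We also
allow $b$ labels, that is, $b$ stored paths, at each node of the extended
graph. The \emph{stretch} of such a structure is the largest ratio, over all
destinations, between the time that it offers and the optimal time.

{\bf Statement of contribution.}
We consider rest-to-rest motions on directed graphs, with one speed limit per
arc, no lower speed bounds, and the same acceleration bounds on all arcs.
Theorem~\ref{thm_main} gives the best stretch that can be guaranteed, up to
absolute constant factors, on each of three classes of instances.
\begin{itemize}
\item On instances with at most $n$ nodes, where $n\ge\max\{4,k^2\}$, it is
$\Theta(1+(\log\log n)/b)$. Thus, trees do not guarantee a constant stretch,
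but the loss is only doubly logarithmic. For a constant stretch,
$\Theta(\log\log n)$ labels per node are necessary and sufficient.
\item On instances whose speed limits have ratio at most $R$, it is
$\Theta(1+(\log R)/b)$.
\item On instances with constant at most $K$, and for $b=1$, it is
$\Theta(1+\sqrt{K/k})$.
\end{itemize}
The lower bounds do not rely on complexity assumptions, and they hold on
acyclic graphs. Further, Proposition~\ref{prop_local} shows that a
deterministic rule that chooses the labels of a node without looking beyond it
has worst-case stretch $\Omega((\log n)/b)$. In particular, no choice of
priority key makes Dijkstra's algorithm, with one label per node, achieve the
doubly logarithmic bound.

\subsection{Problem motivation}
After reversing the arcs, a tree becomes a routing table for a fixed
destination: each node stores the next arc, and the vehicle plans its speed
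along the resulting path. This is the simplest way of storing routes for
automated guided vehicles in a warehouse. A tree of the extended graph is a
table indexed by the last $k$ visited nodes, while $b$ labels correspond to a
vehicle that carries one of $b$ internal states. Our results compare these two
kinds of memory. Constant speed limits on arcs and uniform acceleration bounds
are also the setting of the random and industrial tests in~\cite{ACLL21}.

\subsection{Related works}
The extended graph and the constant $K$ are due to~\cite{ACLL21}, see
also~\cite{ACLL23}. NP-hardness, a pseudo-polynomial algorithm under additional
hypotheses, and an approximation algorithm for BASP are presented
in~\cite{ACLL22}. A related train routing problem is studied in~\cite{FD18}.
Dijkstra's algorithm with a history of prescribed length appears
in~\cite{CT09}. These works look for a path to one destination. We are not aware
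of earlier bounds on the best stretch attainable with $k<K$.

Conditions on a path cost under which Dijkstra's algorithm, or hop-by-hop
routing, is exact are given in~\cite{Sob02,CFM18}. Here we quantify the loss
for a cost for which exactness is impossible. Trees also fail to be optimal
under reload costs, which are paid when consecutive arcs have different
colors~\cite{WS01,AGM11}. In BASP, the effect of a change of speed limit can
extend over many arcs.

Our merging procedure uses three known ideas. Different speed scales share the
time axis, as different cutoffs do in the universal restart strategy
of~\cite{LSZ93}. They are distributed among the labels by list
scheduling~\cite{Gra66}. Conflicts at low speed are settled by random ranks and
analyzed by counting records, as for least-element lists~\cite{Coh97}.

\section{Notation}
Let $\Gbb=(\Vbb,\Ebb)$ be a directed graph. As in~\cite{ACLL21}, a path $p$ is
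a word over $\Vbb$ whose consecutive symbols are joined by arcs. It is
\emph{simple} if no node is repeated. We write $|p|$ for its number of symbols
and $\Suff_k p$ for its suffix with $\min\{k,|p|\}$ symbols. The
\emph{extended graph} of order $k$ has the paths $r$ with $1\le|r|\le k$ as
nodes, and an arc from $r$ to $\Suff_k(rx)$ whenever $x\in\Vbb$ and $rx$ is a
path. For $J\subset\mathbb{R}$, $|J|$ is the Lebesgue measure of $J$.
Logarithms are in base $2$. All constants hidden in $O$, $\Omega$ and $\Theta$
are absolute.

\section{Problem formulation}

\subsection{Travel time along an assigned path}
An \emph{instance} $\Ic$ consists of a directed graph $\Gbb$, a source $s$ from
which all nodes can be reached, two constants $\alpha^-<0<\alpha^+$ and, for
each arc $\theta$, a positive length $\ell(\theta)$ and a positive speed limit
$u(\theta)$. We denote the extreme speed limits by $u_{\min}$ and $u_{\max}$,
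and set $R(\Ic)=u_{\max}/u_{\min}$.

For a path $p$ of length $\ell(p)$, let $\mu_p(\lambda)$ be the squared speed
limit at arc-length $\lambda$. Between two arcs we take the smaller value. A
\emph{profile} is a Lipschitz function $w$ on $[0,\ell(p)]$, representing the
squared speed, such that
\[
0\le w\le\mu_p,\qquad \alpha^-\le w'\le\alpha^+,\qquad w(0)=w(\ell(p))=0.
\]
There is a pointwise largest profile $w_p$, and it is piecewise linear
(see~\cite{CLLM18,ACLL21}). The travel time of $p$ is
$T(p)=\int_0^{\ell(p)}w_p^{-1/2}\,d\lambda$. When we speak of the vehicle that
follows $p$, we mean that it leaves at time $0$ and uses $w_p$. Its acceleration
is $w_p'/2$.

Since the vehicle is allowed to stop, $T$ is subadditive: if $p$ is cut into
subpaths $p_1,\dots,p_m$, then
\begin{equation}\label{eq_sub}
T(p)\le T(p_1)+\dots+T(p_m).
\end{equation}
We write $T^*(x)$ for the minimum of $T$ over the paths from $s$ to $x$. The
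minimum exists, because $T(p)\ge\ell(p)/u_{\max}$.

Set $\gamma=1/\alpha^++1/|\alpha^-|$. Let $z\ge0$ be a bounded function on
$[0,\ell(p)]$ made of finitely many continuous monotone pieces. We extend it by
zero and denote its total upward variation, jumps included, by $U(z)$. The next
proposition, proved in the Appendix, allows us to use speed laws that violate
the acceleration bounds.

\begin{prpstn}\label{prop_sur}
The following properties hold.
\begin{itemize}
\item[i)] If $z$ is as above and $z^2\le\mu_p$ except at finitely many points,
then
\[
T(p)\le\int_0^{\ell(p)}\frac{d\lambda}{z(\lambda)}+\gamma\,U(z).
\]
\item[ii)] Let $T'$ be the travel time for any pair of acceleration bounds with
the same $\gamma$, and let $p'$ be obtained from $p$ by deleting zero or more
cycles. Then $T'(p')\le\frac32T(p)$.
\end{itemize}
\end{prpstn}

\subsection{Routes with limited memory}
Following~\cite{ACLL21}, define
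\[
\begin{aligned}
\ell^+(p)&=\min\{\lambda\mid\alpha^+\lambda\ge\mu_p(\lambda)\},\\
\ell^-(p)&=\max\{\lambda\mid|\alpha^-|(\ell(p)-\lambda)\ge\mu_p(\lambda)\},
\end{aligned}
\]
with values $+\infty$ and $-\infty$, respectively, if the set is empty or $p$
has no arcs. We use inequalities because $\mu_p$ has jumps. The constant
$K(\Ic)$ is the least integer $K$ such that $\ell^+(p)\le\ell^-(p)$ for every
path with $|p|\ge K$. Here $p$ may start anywhere, since the condition is meant
to be applied to suffixes.

\begin{dfntn}
A \emph{route system} is a finite set $\Rc$ of paths starting at $s$ that
contains a path to every node and all nonempty prefixes of its members. It has
\emph{type} $(k,b)$ if each path with $k$ nodes is a suffix of at most $b$
members. Its \emph{stretch} is
\[
\max_{x\ne s}\ \frac{\min\{T(p)\mid p\in\Rc,\ p\text{ ends at }x\}}{T^*(x)}.
\]
\end{dfntn}

Systems of type $(1,1)$ are the spanning trees directed away from $s$. Systems
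of type $(k,1)$ correspond to trees in the extended graph. A system of type
$(1,b)$ has type $(k,b)$ for every $k$. Only the paths are constrained: each of
them is traveled with its own optimal profile.

\begin{prblm}[Price of limited memory]\label{prob_main}
Let $S_{k,b}(\Ic)$ be the least stretch of a route system of type $(k,b)$. How
large can $S_{k,b}(\Ic)$ be?
\end{prblm}

\begin{thrm}\label{thm_main}
Let $k$ and $b$ be positive integers. For instances as defined above, the
following estimates hold.
\begin{itemize}
\item[i)] For $n\ge\max\{4,k^2\}$,
$\displaystyle\sup_{|\Vbb|\le n}S_{k,b}(\Ic)
=\Theta\Big(1+\frac{\log\log n}{b}\Big)$.
\item[ii)] For $R\ge1$,
$\displaystyle\sup_{R(\Ic)\le R}S_{k,b}(\Ic)
=\Theta\Big(1+\frac{\log R}{b}\Big)$.
\item[iii)] For integers $K\ge2$,
$\displaystyle\sup_{K(\Ic)\le K}S_{k,1}(\Ic)
=\Theta\Big(1+\sqrt{K/k}\Big)$.
\end{itemize}
The lower bounds hold on acyclic graphs with $\alpha^+=-\alpha^-$.
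\end{thrm}

We call an instance \emph{normalized} if $\alpha^+=-\alpha^-=2$. In this case,
$\gamma=1$ and the speed is a $1$-Lipschitz function of time.
Sections~\ref{sec_upper} and~\ref{sec_lower} deal with normalized instances.
The theorem is deduced in Section~\ref{sec_price}.

\section{Upper bounds}\label{sec_upper}

\subsection{Dijkstra's algorithm with a short history}
The first construction imagines that the vehicle stops after every $k$ arcs,
and averages over the $k$ possible positions of the first stop.

\begin{lgrthm}[Window weights]\label{alg_win}
In the extended graph of order $k$, give weight $T(rx)/k$ to the arc from $r$
to $\Suff_k(rx)$. Compute a shortest path tree from $s$ by Dijkstra's algorithm
and return the corresponding paths of $\Gbb$.
\end{lgrthm}

\begin{prpstn}\label{prop_win}
Consider a normalized instance and a positive integer $K$ such that
\begin{equation}\label{eq_K}
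\text{every path $p$ with $|p|\ge K$ has an arc $\theta$ with }
u(\theta)^2\le\ell(p).
\end{equation}
Let $g=\lceil K/k\rceil+2$. Then Algorithm~\ref{alg_win} returns a route system
of type $(k,1)$ with stretch at most $1+2\sqrt{6g}$.
\end{prpstn}

\begin{proof}
The output has type $(k,1)$, since it is a tree of the extended graph. Let $p$
be a path from $s$ with $m\ge1$ arcs. For $1\le i\le m+k-1$, the \emph{window}
$p[i]$ consists of the arcs of $p$ with index in $[i-k+1,i]$. Set
\[
A(p)=\frac1k\sum_{i=1}^{m+k-1}T(p[i]).
\]
The terms with $i\le m$ add up to the weight of $p$ in the extended graph. The
other terms depend only on $\Suff_kp$. Hence, the output contains a path
$\tilde p$ with $\Suff_k\tilde p=\Suff_kp$ and $A(\tilde p)\le A(p)$. The
windows whose indices lie in one residue class modulo $k$ form a partition of
the path. By~\eqref{eq_sub}, $T(\tilde p)\le A(\tilde p)$. It remains to show
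that, for each of these partitions of $p$, the sum of $T(W)$ over its windows
$W$ is at most $(1+2\sqrt{6g})T(p)$.

For a subpath $W$, let $t(W)$ be the time that the vehicle following $p$ spends
on $W$. The minimum of $w_p$, restricted to $W$, and
$2\min\{\lambda,\ell(W)-\lambda\}$ is a profile for $W$. The second function
has travel time $2\sqrt{\ell(W)}$, so that
\begin{equation}\label{eq_window}
T(W)\le t(W)+2\sqrt{\ell(W)}.
\end{equation}
Group the windows into blocks of between $g$ and $2g$ consecutive windows. If
there are fewer than $g$ windows, take $p$ as the only block. All windows but
the first and the last have $k$ arcs. Thus, a block $B$ either has at least $K$
arcs or equals $p$. In both cases, $w_p\le\ell(B)$ at some point of $B$,
by~\eqref{eq_K} or because $w_p(0)=0$. Hence, $w_p\le3\ell(B)$ on $B$ and
$t(B)\ge\sqrt{\ell(B)/3}$. By the Cauchy--Schwarz inequality,
\[
\sum_{W\text{ in }B}2\sqrt{\ell(W)}\le2\sqrt{2g\,\ell(B)}\le2\sqrt{6g}\;t(B).
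\]
Summing~\eqref{eq_window} over all windows concludes the proof.
\end{proof}

\subsection{Merging assigned paths}
The second construction starts from one path for each destination, not
necessarily optimal, and merges these paths.

\begin{prpstn}\label{prop_merge}
Consider a normalized instance $\Ic$ with at most $n$ nodes, where $n\ge4$. For
each $x\ne s$, let $p_x$ be a simple path from $s$ to $x$. There is a route
system of type $(1,b)$ that contains, for each $x\ne s$, a path to $x$ with
travel time at most
\[
12\Big(5+\frac{\min\{\log R(\Ic),\,\log\log n\}}{b}\Big)\,T(p_x).
\]
\end{prpstn}

We need two tools. The first is the bound for list scheduling~\cite{Gra66}:
jobs with precedence constraints can be executed without preemption on $b$
identical machines within time $C+W/b$, where $W$ is their total duration and
$C$ is the largest total duration of a chain. The second is the following
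property, whose proof is in the Appendix.

\begin{prpstn}\label{prop_rank}
Let $Q_1,\dots,Q_N$ be simple paths of a directed graph, all starting at $s$.
Their union has a spanning tree, directed away from $s$, in which the path to
the last node of each $Q_i$ consists of at most $\log(N(N+1))$ subpaths of
$Q_1,\dots,Q_N$.
\end{prpstn}

\begin{proof}[Proof of Proposition~\ref{prop_merge}]
The construction has a parameter $q$. We take $q=\infty$ and
$\nu=\log R(\Ic)+2$ for the first bound, and $q=\lceil\log\log n\rceil$ and
$\nu=q+1$ for the second one. In both cases we obtain the factor
$12(3+\nu/b)$, which is sufficient.

\smallskip\noindent\emph{Step 1: cutting the motions into legs.}
Fix a power of two $\delta\le\min\{u_{\min},\min_xT(p_x)\}$. The \emph{epochs}
are the time intervals $[0,\delta],[\delta,2\delta],[2\delta,4\delta],\dots$.
An interval $J$ is \emph{safe} for $x$ if every arc on which the vehicle
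following $p_x$ covers a positive distance during $J$ has speed limit at least
$|J|$. Separately for each $x$, halve each epoch recursively. Stop at an
interval when it is safe for $x$ or results from $q$ halvings. The recursion
ends, because intervals of length at most $u_{\min}$ are safe.

If the vehicle moves during a final interval $J$, we call the portion of $p_x$
that it covers a \emph{leg}, and $J$ the \emph{slot} of this leg. A slot is
\emph{fine} if it results from $q$ halvings, and \emph{coarse} otherwise. We
have three properties.
\begin{itemize}
\item[(a)] On a leg with slot $J$, the speed is at most $4|J|$, so that the leg
has length at most $4|J|^2$. Indeed, if $J$ is an epoch, the speed is at most
$\max J\le2|J|$. Otherwise, $J$ is one half of an unsafe interval. That
interval has length $2|J|$ and contains an instant with speed below $2|J|$.
\item[(b)] On a leg with a coarse slot $J$, all speed limits are at least $|J|$.
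\item[(c)] The slots in an epoch $E$, taken over all $x$, have at most $\nu$
different lengths. This is clear for finite $q$. If $q=\infty$, either
$|E|\le u_{\min}$ and $E$ is never halved, or all these lengths are powers of
two in $(u_{\min}/2,u_{\max}]$.
\end{itemize}

\noindent\emph{Step 2: ordering the slots.}
Regard each distinct slot $J$ as a job of duration $|J|$, which must precede
$J'$ whenever $\max J\le\min J'$. In an epoch $E$, a chain has total duration
at most $|E|$. By (c), all jobs in $E$ have total duration at most $\nu|E|$.
Schedule the epochs one after the other on $b$ machines. If $\bar t$ is the end
of an epoch, all slots contained in $[0,\bar t\,]$ are completed by time
$(1+\nu/b)\bar t$.

Write $J\prec J'$ if job $J$ ends no later than job $J'$ starts. This strict
partial order extends the precedence constraints and is total on each machine.
Every $\prec$-chain $\mathcal C$ of slots contained in $[0,\bar t\,]$ satisfies
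\begin{equation}\label{eq_chain}
\sum_{J\in\mathcal C}|J|\le(1+\nu/b)\,\bar t .
\end{equation}

\noindent\emph{Step 3: making $b$ copies of each node.}
Subdivide the arcs at the ends of all legs. This does not change travel times.
If $p_x$ enters a node $y$ along a leg with slot $J$, and $J$ runs on machine
$i$, replace $y$ in $p_x$ by the copy $(y,i)$. We say that the resulting
\emph{lifted path} visits $(y,i)$ with slot $J$. The source is not copied. Let
$\Gbb'$ be the union of the lifted paths. For a node $\xi\ne s$ of $\Gbb'$, the
slots with which $\xi$ is visited run on one machine. Let $J(\xi)$ be the first
of them.

Suppose that a lifted path visits $\xi$ with slot $J(\xi)$, coming from $\xi'$.
We then call the arc $(\xi',\xi)$ \emph{eligible}. If $\xi'\ne s$, the same path
visits $\xi'$ with a slot $J'$ such that $J(\xi')\preceq J'\preceq J(\xi)$.
Therefore,
\begin{equation}\label{eq_elig}
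J(\xi')\prec J(\xi)\qquad\text{or}\qquad J(\xi')=J'=J(\xi).
\end{equation}
In the second case, the path enters $\xi'$ and $\xi$ along the same leg.

Let $J(\xi)$ be coarse. Among the lifted paths that visit $\xi$ with slot
$J(\xi)$, choose one that minimizes the distance from the beginning of the leg
to $\xi$. Call this distance $d(\xi)$, and call the arc $(\xi',\xi)$ of the
chosen path the \emph{parent arc} of $\xi$. By (a),
$\ell(\xi',\xi)\le d(\xi)\le4|J(\xi)|^2$. If $J(\xi')=J(\xi)$,
then~\eqref{eq_elig} gives $d(\xi')\le d(\xi)-\ell(\xi',\xi)$. Hence, a path
$P$ made of parent arcs, whose heads $\xi$ all have the same $J(\xi)=J$, has
length at most $4|J|^2$. By (b) and Proposition~\ref{prop_sur} with
$z\equiv|J|$,
\begin{equation}\label{eq_coarse}
T(P)\le5|J|.
\end{equation}
If instead $P$ is a subpath of a single leg with slot $J$, let $z$ be the speed
of the vehicle on this leg. Then $\int_P d\lambda/z\le|J|$ and, by (a),
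$U(z)\le4|J|+|J|$. Thus,
\begin{equation}\label{eq_fine}
T(P)\le6|J|.
\end{equation}

\noindent\emph{Step 4: choosing the tree.}
Let $\xi_x$ be the last node of the lift of $p_x$. We build a path $Q_x$ by
walking backwards from $\xi_x$. At a node $\xi$ with $J(\xi)$ coarse, we take
the parent arc. On arriving at a node $\xi$ with $J=J(\xi)$ fine, we choose a
lifted path that visits $\xi$ with slot $J$. We follow it backwards until we
reach $s$ or a node $\xi'$ with $J(\xi')\ne J$, and continue from there.

By~\eqref{eq_elig}, all arcs taken are eligible, $J(\xi)$ never increases
during the walk, and the arcs taken for one fine slot belong to one leg. Within
a coarse slot, $d$ decreases strictly. Hence, the walk reaches $s$ and $Q_x$ is
simple. Apply Proposition~\ref{prop_rank} to the paths $Q_x$.

Let $P_x$ be the path to $\xi_x$ in the resulting tree. It consists of at most
$2\log n$ subpaths of the paths $Q_y$. Let $\bar t$ be the first end of an
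epoch with $\bar t\ge T(p_x)$, so that $\bar t\le2T(p_x)$. Since the arcs of
$P_x$ are eligible, the values $J(\xi)$ at their heads form a $\prec$-chain,
and each value occupies one contiguous section of $P_x$. The last value
precedes or equals the slot of the last leg of $p_x$. Thus, the whole chain is
contained in $[0,\bar t\,]$.

A section with a coarse slot consists of parent arcs and
satisfies~\eqref{eq_coarse}. Cut the sections with fine slots wherever $P_x$
passes from one $Q_y$ to another. This requires at most $2\log n$ cuts in
total, and each piece satisfies~\eqref{eq_fine}. A fine slot has length at most
$2^{-q}\bar t\le\bar t/\log n$. By~\eqref{eq_sub} and~\eqref{eq_chain},
\[
T(P_x)\le6(1+\nu/b)\bar t+12\bar t\le12(3+\nu/b)\,T(p_x).
\]
Finally, take the tree paths that end at $s$ or at copies of original nodes,
and forget copies and subdivisions. These paths of $\Gbb$ form a route system,
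and at most $b$ of them end at each node.
\end{proof}

\section{Lower bounds}\label{sec_lower}

We start from $L$ roads with geometrically increasing speed limits, each of
which takes about the same time $F$. We then let the roads cross at junctions
where a route system cannot keep all of them. A path that is diverted to
another road pays for the change of speed. We will show that these diversions
can be accumulated until some path takes time of order $LF/b$.

\begin{prpstn}\label{prop_lower}
Let $k,b,L$ be positive integers with $L\ge144b$.
\begin{itemize}
\item[i)] There is a normalized acyclic instance with
$S_{k,b}(\Ic)\ge L/(144b)$, $R(\Ic)=2^{L-1}$ and $|\Vbb|\le k\,2^{8^L}$.
\item[ii)] There is a normalized acyclic instance with
$S_{k,1}(\Ic)\ge L/144$ and $K(\Ic)\le2kL^2+1$.
\end{itemize}
\end{prpstn}

\subsection{Roads and junctions}
In case i) set $\rho=2$. In case ii) set $\rho=4L^3$ and $b=1$. For each
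\emph{level} $j\in\{1,\dots,L\}$, let
\[
\tau_j=\rho^j,\qquad v_j=L^2\tau_j,\qquad F=v_L,\qquad N_j=F/\tau_j .
\]
An arc of level $j$ has speed limit $v_j$. An \emph{ordinary} one has length
$v_j\tau_j=v_j^2/L^2$, and a \emph{long} one has length $v_j^2$. Arcs are
ordinary unless stated otherwise.

Let $Z$ be a set of $b+1$ levels, with an existing node $x_j$ for each
$j\in Z$. A \emph{junction} on these nodes has three parts. The
\emph{corridor} is a path with $k$ new nodes, whose arcs have length $1/k$,
speed limit $v_L$, and no level. For each $j\in Z$, an \emph{entry arc} of
level $j$ joins $x_j$ to the first node of the corridor. For each $j\in Z$, an
\emph{exit arc} of level $j$ joins the last node of the corridor to a new node
$y_j$. In case ii) only, the entry and exit arcs of the lower of the two levels
are long.

For $i<j$, define
\begin{equation}\label{eq_c}
c_{ij}=c_{ji}=\frac{\tau_j}{2^{i-j}+2/L},
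\qquad\text{so that}\qquad \tau_j\le c_{ij}\le\frac{L\tau_j}{2}.
\end{equation}

\begin{prpstn}\label{prop_cross}
A vehicle that crosses a junction from $x_i$ to $y_j$, with $i\ne j$, takes
time at least $c_{ij}$ to do so.
\end{prpstn}

\begin{proof}
We treat $i<j$, the other case being symmetric. The arc of level $j$ is
ordinary. All its points are within distance $1+v_j^2/L^2\le2v_j^2/L^2$ of the
arc of level $i$. Hence, on it, $w\le v_i^2+4v_j^2/L^2$, and the speed is at
most $v_j(2^{i-j}+2/L)$. Its length is $v_j\tau_j$.
\end{proof}

\subsection{Tables and moves}
A \emph{table} has an entry $(x_j(m),t_j(m))$, consisting of a node and a time,
for each level $j$ and each $m\in\{1,\dots,N_j+1\}$. The initial graph consists
of $L$ paths that share only their first node $s$. The $j$-th path has $N_j+1$
arcs of level $j$. In the initial table, $x_j(m)$ is the head of its $m$-th arc
and $t_j(m)=m\tau_j$. For any table and $m\le N_j$, set
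\[
a_j(m)=t_j(m+1)-t_j(m),\qquad I_j(m)=[t_j(m),t_j(m+1)).
\]
Two kinds of moves enlarge the graph and produce new tables.
\begin{itemize}
\item[A)] Suppose that $a_j(m)<\tau_j/2$. Add an arc of level $j$ from $x_j(m)$
to a new node $y$. The only outcome is the table in which entry $(j,m+1)$ is
replaced by $(y,\,t_j(m)+\tau_j)$.
\item[B)] Suppose that $Z$ is a set of $b+1$ levels, that the intervals
$I_j(m_j)$, $j\in Z$, have a common point, and that $a_j(m_j)\le c_{ij}/4$ for
all distinct $i,j\in Z$. Add a junction on the nodes $x_j(m_j)$. There is one
outcome for each $j\in Z$. In it, entry $(j,m_j+1)$ is replaced by
$(y_j,\,t_j(m_j)+c_j/2)$, where $c_j=\min_{i\in Z\setminus\{j\}}c_{ij}$.
\end{itemize}
Each outcome changes one entry. Its time increases by at least $\tau_j/2\ge1$
in a move A, and by at least $c_j/4\ge\tau_2/4\ge1$ in a move B.

Set $H=LF/(18b)$. We call a table \emph{final} if one of its times is at least
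$H$. The following property is the core of the construction.

\begin{prpstn}\label{prop_move}
Every table that is not final admits a move.
\end{prpstn}

\begin{proof}
Suppose that a table admits no move. Then $a_j(m)\ge\tau_j/2$ for all $j,m$, so
that the intervals of each level are disjoint. Fix a time $t$. Let $Y$ be the
set of levels that have an interval containing $t$, and let $a_j$ be the length
of this interval. We claim that
\begin{equation}\label{eq_density}
\sum_{j\in Y}\frac{\tau_j}{a_j}\le18b .
\end{equation}
Scan $Y$ in nondecreasing order of $a_j$. Select $j$ if $a_j\le c_{ij}/4$ for
every level $i$ selected earlier. In this case, also
$a_i\le a_j\le c_{ij}/4$. Since no move B exists, at most $b$ levels are
selected. They contribute at most $2b$ to the sum.

For every other $j\in Y$, there is a selected $i$ with $a_j>c_{ij}/4$.
By~\eqref{eq_c},
\[
\frac{\tau_j}{a_j}<4\cdot2^{i-j}+\frac8L\quad\text{if }j>i,
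\qquad
\frac{\tau_j}{a_j}<\frac{4\tau_j}{\tau_i}\le4\cdot2^{j-i}\quad\text{if }j<i .
\]
Summing the two geometric series for each selected $i$, these levels contribute
at most $8b+8$. This proves~\eqref{eq_density}.

Now integrate~\eqref{eq_density} with respect to $t$, from $0$ to the largest
time $t_{\max}$ in the table. Each interval of level $j$ contributes $\tau_j$.
Hence, $LF=\sum_jN_j\tau_j\le18b\,t_{\max}$, and the table is final.
\end{proof}

The instance is built recursively, starting from the initial table. For a table
that is not final, perform one move, and then treat each of its outcomes
separately. All moves add their nodes and arcs to the same graph. Since every
added arc ends at a new node, the arcs entering a node never change after the
move that creates it. The graph is acyclic, and it does not depend on any route
system.

A table has $\sum_j(N_j+1)\le F+L\le2F$ entries. Therefore, the number of moves
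along a branch of the recursion is at most
\begin{equation}\label{eq_depth}
2FH+1\le LF^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop_lower}}

\emph{All nodes in the tables can be reached quickly.}
We claim that, for every entry of every table, there is a path from $s$ to
$x_j(m)$ with all speed limits at least $v_j$ and with length at most
\begin{equation}\label{eq_len}
v_j\big(3m\tau_j+t_j(m)/L\big).
\end{equation}
This holds initially. A new entry $(j,m+1)$ has a larger time than entry
$(j,m)$, and we extend the path to $x_j(m)$. One ordinary arc, or two ordinary
arcs and a corridor, add length at most $3v_j\tau_j$. Two long arcs and a
corridor add length at most $2v_j^2+1$. In that case, the new time exceeds
$t_j(m)$ by $c_j/2\ge\tau_{j+1}/2=2Lv_j$, so that~\eqref{eq_len} grows by at
least $3v_j\tau_j+2v_j^2$. The claim follows.

We have $m\tau_j\le2F$. By~\eqref{eq_c}, all times in all tables are at most
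$\max\{2F,\,H+L\tau_L/4\}\le LF$. Proposition~\ref{prop_sur} with
$z\equiv v_j$ gives
\begin{equation}\label{eq_opt}
T^*(x_j(m))\le6F+F+v_j\le8F .
\end{equation}

\emph{Every route system is slow at one of these nodes.}
Let $\Rc$ have type $(k,b)$. Call a table \emph{valid} if, for each of its
entries $(x,t)$ and each $p\in\Rc$ containing $x$, the vehicle that follows $p$
reaches $x$ no earlier than $t$. An arc of level $j$ takes time at least
$\tau_j$. Thus, the initial table is valid and moves A preserve validity.

Consider a move B from a valid table. At most $b$ members of $\Rc$ have the new
corridor as a suffix, and $\Rc$ is closed under prefixes. Hence, there is
$j\in Z$ whose entry arc is used by no member that contains the whole corridor.
A member that contains $y_j$ must then come from $x_i(m_i)$, for some
$i\in Z\setminus\{j\}$. Since $I_i(m_i)$ and $I_j(m_j)$ intersect,
$t_j(m_j)\le t_i(m_i)+c_{ij}/4$. By Proposition~\ref{prop_cross}, the vehicle
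reaches $y_j$ no earlier than
\[
t_i(m_i)+c_{ij}\ge t_j(m_j)+c_j/2 .
\]
Thus, outcome $j$ is valid. By induction, some final table is valid. It
contains a node $x$ such that $T(p)\ge H$ for all $p\in\Rc$ ending at $x$.
By~\eqref{eq_opt}, the stretch is at least $H/(8F)=L/(144b)$.

\emph{Parameters in case i).}
Here $R(\Ic)=v_L/v_1=2^{L-1}$ and $LF^2=L^54^L$. By~\eqref{eq_depth}, there are
at most $(b+1)^{LF^2}$ moves, and each adds at most $k+b+1$ nodes. Since
$b+1\le L$ and $L\ge144$,
\[
|\Vbb|\le1+2F+(k+L)L^{L^54^L}\le k\,2^{8^L}.
\]

\emph{Parameters in case ii).}
Call the arcs outside the corridors \emph{road arcs}. If two successive road
arcs of a path have different levels, they are an entry and an exit arc of one
junction, so that one of them is long. Let $p$ have at least $2L^2$ road arcs,
and consider the first $L^2$ of them. Either one of them is long, or they all
have the same level $j$ and total length $v_j^2$. In both cases,
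$2\lambda\ge\mu_p(\lambda)$ at the end of one of them. Thus, $\ell^+(p)$ does
not lie beyond these arcs. Symmetrically, $\ell^-(p)$ does not lie before the
last $L^2$ road arcs, and $\ell^+(p)\le\ell^-(p)$. Any $k$ consecutive arcs
include a road arc. Therefore, $K(\Ic)\le2kL^2+1$.
\qed

\section{The price of limited memory}\label{sec_price}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We begin with the upper bounds. A change of the time unit does not affect
stretches, $R(\Ic)$ or $K(\Ic)$, so we may assume $\gamma=1$. If
$|p|\ge K(\Ic)$ and $\mu$ is the least squared speed limit on $p$, then
\[
\mu=\frac{\mu}{\alpha^+}+\frac{\mu}{|\alpha^-|}
\le\ell^+(p)+\ell(p)-\ell^-(p)\le\ell(p).
\]
Hence,~\eqref{eq_K} holds for every $K\ge K(\Ic)$. Now replace the acceleration
bounds by $\pm2$. This preserves~\eqref{eq_K} and, by ii) of
Proposition~\ref{prop_sur}, changes the stretch of each route system by a factor
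at most $9/4$. Proposition~\ref{prop_win} gives the upper bound in iii). For i)
and ii), take an optimal path to each node and delete its cycles, which costs a
factor at most $3/2$. Then apply Proposition~\ref{prop_merge}.

For the lower bounds in i), ii) and iii), take, respectively,
\[
L=\Big\lfloor\tfrac13\log\log\sqrt n\Big\rfloor,\qquad
L=\lfloor\log R\rfloor+1,\qquad
L=\Big\lfloor\sqrt{(K-1)/(2k)}\Big\rfloor,
\]
with $b=1$ in iii). If $L\ge144b$, apply Proposition~\ref{prop_lower}, noting
in i) that $k\,2^{8^L}\le k\sqrt n\le n$. Otherwise, the claimed lower bound is
a constant, and it is enough that every stretch is at least $1$.
\end{proof}

\begin{rmrk}
Suppose that $\alpha^+$ and $|\alpha^-|$ depend on the arc, each varying by a
factor at most $\Gamma$. If $w$ is a profile for the largest values, then
$w/\Gamma$ is a profile for the actual ones. Hence, the upper bounds in i) and
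ii) hold for these instances with an additional factor $\sqrt\Gamma$.
\end{rmrk}

The construction of Proposition~\ref{prop_merge} uses the paths to all
destinations at once. Some global information of this kind is necessary.
Consider a deterministic rule that assigns a route system of type $(k,b)$ to
each acyclic instance. We call it \emph{local} if the members ending at a node
$x$ depend only on the subinstance induced by the nodes from which $x$ can be
reached. An example is Dijkstra's algorithm with one label per node, any key
computed from the labeled path, and a fixed tie-breaking rule.

\begin{prpstn}\label{prop_local}
Let $n\ge\max\{4,k^2\}$. Every local rule of type $(k,b)$ has stretch
$\Omega((\log n)/b)$ on some normalized acyclic instance with at most $n$
nodes.
\end{prpstn}

\begin{proof}
Let $L=\lfloor(\log n)/6\rfloor$. We may assume $L\ge144b$. Apply the rule to
the instance in i) of Proposition~\ref{prop_lower}, and let $x$ be the node
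found in its proof. The nodes from which $x$ can be reached belong to the
initial graph or are created along a single branch of the recursion.
By~\eqref{eq_depth}, their number is at most
$1+2F+(k+L)L^54^L\le k\,8^L\le n$. On the subinstance that they induce,
$T^*(x)$ is unchanged and the rule stores the same paths to $x$. Hence, its
stretch there is at least $L/(144b)$.
\end{proof}

\section{Conclusions}
For rest-to-rest BASP on directed graphs, with one speed limit per arc, no
lower speed bounds and uniform acceleration bounds, we have determined the
order of the worst-case loss caused by limited memory in terms of each of $n$,
$R$ and $K$. We have not optimized the constants. The instances used for the
lower bounds are very large and rely on one-way arcs. It remains open whether
trees achieve a constant stretch on two-way or planar networks.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop_sur}}
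i) Set $z=0$ at $0$ and $\ell(p)$. At each inner breakpoint of $z$ or $\mu_p$,
set $z$ equal to the smaller of its one-sided limits. Then $z^2\le\mu_p$
everywhere, and $U(z)$ has not increased. For $y>0$, the set $\{z>y\}$ is a
union of finitely many disjoint open intervals. If $N(y)$ is their number, then
$\int_0^\infty N(y)\,dy=U(z)$.

Let $(\lambda_1,\lambda_2)$ be one of these intervals. The function
\[
\min\{y^2,\ \alpha^+(\lambda-\lambda_1),\ |\alpha^-|(\lambda_2-\lambda)\},
\]
extended by zero outside the interval, is a profile. Hence, $w_p\ge y^2$ on the
interval, except on a set of measure at most $\gamma y^2$. It follows that
\[
|\{w_p<y^2\}|\le|\{z\le y\}|+\gamma y^2N(y).
\]
Divide by $y^2$ and integrate over $y>0$. Since $1/v=\int_v^\infty y^{-2}dy$,
the three terms give $T(p)$, $\int d\lambda/z$ and $\gamma U(z)$.

ii) Let $v=\sqrt{w_p}$. The speed increases by $U(v)$ in total, and decreases
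by the same amount. This takes time at least $2U(v)/\alpha^++2U(v)/|\alpha^-|$,
so that $\gamma U(v)\le T(p)/2$. Let $z$ be the function on $p'$ obtained from
$v$ by removing the deleted cycles. Then $\int d\lambda/z\le T(p)$ and
$U(z)\le U(v)$. Applying i) to $T'$ and $z$ gives the statement.
\qed

\subsection*{Proof of Proposition~\ref{prop_rank}}
Give the paths independent ranks, uniformly distributed in $[0,1]$. Each node
other than $s$ takes its entering arc from the path of least rank through it.
When we walk backwards along these arcs, the rank in use never increases.
While it is constant, we follow one simple path. Hence, the walk reaches $s$,
and the chosen arcs form a spanning tree.

Start the walk at the last node of $Q_i$. Reveal the rank of a path when the
walk first arrives at one of its nodes, using the order of the indices if
several paths are met at once. All ranks are revealed by the time the walk
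reaches $s$. The next path to be revealed is determined by the ranks already
seen. Thus, the revealed values are again $N$ independent uniform variables.

By induction along the walk, the path in use has the least rank revealed so
far. Therefore, the number $X_i$ of subpaths used is at most the number of
left-to-right minima of the revealed sequence. The events that its $m$-th term
is such a minimum are independent and have probability $1/m$. Hence,
\[
\mathbf{E}\,2^{X_i}\le\prod_{m=1}^N\Big(1+\frac1m\Big)=N+1 .
\]
For some choice of the ranks, $\sum_i2^{X_i}\le N(N+1)$, which gives the bound
for all $i$ at once.
\qed

\end{document}
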